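\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\pol}{\boldsymbol{\pi}}
\newcommand{\eps}{\boldsymbol{\epsilon}}
\newcommand{\sdp}{\mathrm{sdp}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Wasserstein Robust Market Making at Every Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fang and Israel reduced entropy-regularized Wasserstein robust market making to a convex problem when the radius of the Wasserstein balls is small. We remove this restriction. For all radii, the optimal policy is given by a convex program with one $4\times4$ matrix inequality, and there is a least favorable order flow that mixes at most two regimes. The earlier condition turns out to be sharp: beyond it, the earlier policy can be strictly suboptimal. We also treat any number of assets and order flows. For nonnegatively correlated assets we give an exact convex reformulation, together with finite programs whose relative error is independent of the dimension and the radii. For general correlations, a convex program determines the cost of robustness within a factor $\pi/2$, and any smaller factor is NP-hard to achieve.
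\end{abstract}

\section{Introduction}

A market maker earns the spread between her bid and ask quotes, and bears the risk of the inventory left by unbalanced trading. The control-theoretic treatment of this trade-off goes back to \cite{HS,AS}. It has since been extended to portfolios of assets \cite{BEGV} and to several tiers of clients \cite{BBG}.

In practice the law of the order flow has to be estimated. Model uncertainty is handled through relative entropy in \cite{CDJ}, and through Sinkhorn balls in the sequential model of \cite{CNSTZ}. Our starting point is the one-period model of Fang and Israel \cite{FI}, which builds on Wasserstein distributionally robust optimization \cite{MEK,BCZ}. Buy and sell flows are independent, each law lies in a Wasserstein ball of radius $r$, and the quotes are randomized with an entropy reward. Theorem 1 of \cite{FI} states that the optimal policy is the Gibbs policy of one worst-case pair of laws. It also shows that finding this pair is a convex problem if $r^2\le\sigma_1\sigma_2$, where $\sigma_1,\sigma_2$ are the empirical standard deviations.

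The obstacle at larger radii is that product laws do not form a convex set. For such sets, Chaouach, Oomen and Boskos \cite{COB} prove duality when the loss is additively or multiplicatively separable, and otherwise use convex enlargements. Kharitenko et al.\ \cite{KFTSL} construct a hierarchy of relaxations for identically distributed components. They point out that passing to the convex hull loses nothing, and that the difficulty is to describe it. The inventory penalty is not separable, so an exact solution requires such a description.

We solve the model of \cite{FI} for all radii (Theorem~\ref{thm:main}) and extend the solution to many assets and flows (Theorems~\ref{thm:many} and~\ref{thm:general}). Theorem~\ref{thm:radius} shows that a new formula is needed: the exchange of maximum and infimum used in \cite{FI} is valid when $r^2\le\sigma_1\sigma_2$, and can fail at every larger radius.

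Several tools are borrowed. Proposition~\ref{prop:moments} is a form of Gelbrich's bound \cite{Gel}, also used in \cite{BCZ,FI}. Proposition~\ref{prop:saddle} is a standard entropy minimax argument in the spirit of \cite{GD}. The matrix inequality is a small case of Hildebrand's description of Lorentz separable cones \cite{Hil} (see \cite{BA} for recent applications), and we prove it by the rotation argument of \cite{SZ}. Convexifying a submodular function by comonotone couplings is due to Bach \cite{Bach}, and was applied to robust optimization in \cite{SJ}. The factor $\pi/2$ comes from Rietz \cite{Rie} and Nesterov \cite{Nes}, whose argument we adapt to our linear and square-root terms. The matching hardness is deduced from \cite{BRS}.

\section{Model Setup}

There are $d$ assets, with mid-prices $S\in\R^d$ and inventory $Q\in\R^d$, and there are $L$ order flows. Flow $i$ trades asset $a(i)$. It consists of market buy orders if $\omega_i=1$ and of market sell orders if $\omega_i=-1$. At spread $\epsilon_i\ge0$ its volume is
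\[
\Delta N_i=h_i(\epsilon_i)\,\xi_i+f_i(\epsilon_i),
\]
where $\xi_i$ is random. With the sign conventions of \cite{FI}, the gain over one period is
\[
G(\eps,\xi)=\sum_{i}(\omega_iS_{a(i)}+\epsilon_i)\Delta N_i-\eta\,(Q+\Delta Q)^\top\Gamma\,(Q+\Delta Q),
\qquad \Delta Q=\sum_i\omega_i\Delta N_i\,e_{a(i)} .
\]
Here $\eta>0$, and the covariance matrix $\Gamma$ of the assets is positive semidefinite with positive diagonal. A policy $\pol$ is a probability density with respect to a nonzero $\sigma$-finite measure $\nu$ on $[0,\infty)^L$, such as Lebesgue measure or counting measure on a tick grid. Policies that agree $\nu$-almost everywhere are identified.

\begin{itemize}
\item \textbf{Assumption 1 (Order flow).} The functions $f_i$ and $h_i>0$ are known and continuous. The variables $\xi_1,\dots,\xi_L$ are independent.
\item \textbf{Assumption 2 (Empirical data).} The empirical law $\widehat\QQ_i$ of $\xi_i$ has mean $\alpha_i$ and standard deviation $\sigma_i>0$. Given radii $r_i>0$, the uncertainty set is
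\[
\U=\{\QQ_1\otimes\dots\otimes\QQ_L:\ W_2(\QQ_i,\widehat\QQ_i)\le r_i\ \text{ for all } i\}.
\]
\item \textbf{Assumption 3 (Normalization).} For the entropy weight $\gamma>0$, the integral $\int\exp(\E^{\QQ}G(\eps,\xi)/\gamma)\,d\nu$ is finite for each $\QQ\in\U$.
\end{itemize}
Assumption 3 says that Gibbs policies exist, and it is implicit in \cite{FI}. It holds whenever $\nu$ is finite with bounded support. The robust problem is
\begin{equation}\label{eq:problem}
V=\sup_{\pol}J(\pol),\qquad
J(\pol)=\inf_{\QQ\in\U}\int\pol(\eps)\big(\E^{\QQ}G(\eps,\xi)-\gamma\log\pol(\eps)\big)\,d\nu .
\end{equation}
Let $J_0(\pol)$ and $V_0$ be the same quantities with $\U$ replaced by the single law $\bigotimes_i\widehat\QQ_i$. We call $V_0-V$ the \emph{cost of robustness}.

The \emph{two-flow model} is the case $d=1$, $\Gamma=1$, $L=2$, $\omega=(1,-1)$. With Lebesgue measure and $r_1=r_2=\sqrt\delta$, it is the model of \cite[Theorem 1]{FI}. (The balls in \cite{FI} are written $W_2\le\delta$, but that theorem and its proof use $W_2^2\le\delta$.)

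To shorten the formulas, put $Y_i=\omega_i(\xi_i-\alpha_i)$, $\bar f_i=f_i+\alpha_ih_i$ and $C=Q+\sum_i\omega_i\bar f_ie_{a(i)}$. Then $G=c+b^\top Y-Y^\top HY$, where
\begin{gather*}
c=\sum_i(\omega_iS_{a(i)}+\epsilon_i)\bar f_i-\eta\,C^\top\Gamma C,\\
b_i=h_i\big(S_{a(i)}+\omega_i\epsilon_i-2\eta(\Gamma C)_{a(i)}\big),\qquad
H_{ij}=\eta\,\Gamma_{a(i)a(j)}h_ih_j .
\end{gather*}
These are functions of $\eps$, and $H\succeq0$.

A \emph{moment vector} is a triple $m=(u,s,z)$, where $u,s\in\R^L$ and $z$ is a symmetric $L\times L$ matrix with zero diagonal. Define
\begin{gather*}
\Phi(\eps,m)=c+\sum_ir_ib_iu_i-\sum_iH_{ii}\,(\sigma_i^2+r_i^2+2\sigma_ir_is_i)-\sum_{i\ne j}r_ir_jH_{ij}z_{ij},\\
\Psi(m)=\gamma\log\int e^{\Phi(\eps,m)/\gamma}\,d\nu,\qquad
\pol_m(\eps)=e^{(\Phi(\eps,m)-\Psi(m))/\gamma}.
\end{gather*}
Since $\Phi$ is affine in $m$, H\"older's inequality shows that $\Psi$ is convex.

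We call $m$ a \emph{regime} if $u_i^2+s_i^2=1$ for all $i$ and $z_{ij}=u_iu_j$ for $i\ne j$. We identify a regime with the product law
\begin{equation}\label{eq:regime}
Y_i=r_iu_i+(1+r_is_i/\sigma_i)\,\widehat Y_i ,
\end{equation}
where the $\widehat Y_i$ are independent and follow the empirical laws of the $Y_i$. Thus $u_i$ measures how much of the transport budget shifts flow $i$, and $s_i$ how much dilates it. In this notation, the policy of \cite[Theorem 1]{FI} is $\pol_m$, where $m$ minimizes $\Psi$ among regimes with $s\ge0$. We call any such policy a \emph{single-regime policy}.

\section{Main Results}

A mixture of laws in $\U$ is \emph{least favorable} if, together with the optimal policy, it forms a saddle point of the integral in \eqref{eq:problem}.

\begin{theorem}\label{thm:main}
Consider the two-flow model with arbitrary radii $r_1,r_2>0$. For a symmetric $4\times4$ matrix $X$, define $m(X)$ by
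\begin{align*}
u_1&=X_{11}+X_{22}-X_{33}-X_{44}, & s_1&=2(X_{13}+X_{24}),\\
u_2&=X_{11}-X_{22}+X_{33}-X_{44}, & s_2&=2(X_{12}+X_{34}),\\
z_{12}&=X_{11}-X_{22}-X_{33}+X_{44}.
\end{align*}
\begin{enumerate}
\item[(i)] The robust value is that of a convex program:
\begin{equation}\label{eq:lmi}
V=\min\big\{\Psi(m(X)):\ X\succeq0,\ \tr X=1,\ X_{14}=X_{23}\big\}.
\end{equation}
If $X^*$ is any minimizer and $m^*=m(X^*)$, then $\pol_{m^*}$ is the unique optimal policy.
\item[(ii)] The vector $m^*$ is a convex combination of at most two regimes, and the corresponding mixture is least favorable. If there are two regimes, one has both a strictly higher mean buy flow and a strictly lower mean sell flow than the other.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The optimal policy has the same form as in \cite{FI}, except that the cross moment of the flows now includes the covariance $-r_1r_2(z_{12}-u_1u_2)$. With two regimes this covariance is negative. The market maker then quotes as if buys and sells were negatively correlated, although they are independent under every law in $\U$.

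We turn to many flows. For probability measures $\mu=(\mu_1,\dots,\mu_L)$ on $[-1,1]$, define $m(\mu)$ by
\begin{gather*}
u_i=\int x\,d\mu_i,\qquad s_i=\int\sqrt{1-x^2}\,d\mu_i,\\
z_{ij}=\int_{-1}^1\!\int_{-1}^1\min\big\{\mu_i((x,1]),\,\mu_j((y,1])\big\}\,dx\,dy-1-u_i-u_j\quad(i\neq j).
\end{gather*}

\begin{theorem}\label{thm:many}
Let $d$, $L$ and the radii be arbitrary, and suppose that all entries of $\Gamma$ are nonnegative.
\begin{enumerate}
\item[(i)] The function $\mu\mapsto\Psi(m(\mu))$ is convex, and its minimum is attained and equals $V$. For any minimizer $\mu^*$, the policy $\pol_{m(\mu^*)}$ is the unique optimal policy. There is a least favorable finite mixture of regimes whose vectors $u$ are totally ordered coordinatewise.
\item[(ii)] Let $k\ge2$, and restrict each $\mu_i$ to the points $\cos(l\pi/k)$, $l=0,\dots,k$. This gives a convex program in $Lk$ free variables. Let $V_k$ be its value, $\mu^k$ a minimizer, and $\pol^k=\pol_{m(\mu^k)}$. Then $J(\pol^k)\le V\le V_k$ and
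\[
V_k-J(\pol^k)\le\tan^2\!\Big(\frac{\pi}{2k}\Big)\,(V_0-V).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:many}. The hypothesis always holds for one asset quoted to any number of tiers or venues. Taking $k=16$ loses less than $1\%$ of the cost of robustness, whatever the dimension, data and radii. The exact program in (i) is infinite-dimensional, and we do not claim an exact semidefinite description for $L>2$.

Without the sign condition, arbitrary accuracy is NP-hard to achieve, and we can identify the best possible factor. Let
\[
K_{\sdp}=\{(u,s,z):\ I+z\succeq uu^\top+\diag(s)^2\}.
\]
This set is compact, and by a Schur complement it is defined by a linear matrix inequality.

\begin{theorem}\label{thm:general}
Let $d$, $L$, $\Gamma$ and the radii be arbitrary.
\begin{enumerate}
\item[(i)] Suppose that $\Psi$ is finite on $K_{\sdp}$, as it is when $\nu$ is finite with bounded support. Let $\tilde m$ minimize $\Psi$ over $K_{\sdp}$, and put $V_{\sdp}=\Psi(\tilde m)$. Then
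\[
V_{\sdp}\le J(\pol_{\tilde m})\le V,\qquad V_0-V_{\sdp}\le\frac{\pi}{2}\,(V_0-V).
\]
\item[(ii)] Approximating $V_0-V$ within any constant factor smaller than $\pi/2$ is NP-hard, even when $\nu$ is a point mass.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:general}. All the programs above require evaluating the integral $\Psi$, as does the non-robust problem. For a finite menu of quotes, $\Psi$ is a log-sum-exp function.

\section{The Critical Radius}

For equal radii $\sqrt\delta$, the inequality $r_1r_2\le\sigma_1\sigma_2$ is the sufficient condition for concavity in \cite{FI}. It is also exactly the range in which one regime is always enough.

\begin{theorem}\label{thm:radius}
Consider the two-flow model, and fix the samples, the radii, $S$, $\eta$ and $\gamma$.
\begin{enumerate}
\item[(i)] If $r_1r_2\le\sigma_1\sigma_2$, then $m^*$ is a regime and every single-regime policy is optimal.
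\item[(ii)] If $r_1r_2>\sigma_1\sigma_2$, take $h_i(\epsilon)=e^{-\epsilon}$ and let $\nu$ be Lebesgue measure on the quadrant. There are continuous $f_1,f_2$ and a nonempty open interval of inventories $Q$ for which the optimal policy is not the Gibbs policy of any law in $\U$. In particular, every single-regime policy is strictly suboptimal. The same holds, with positive $f_1,f_2$, for Lebesgue measure on a sufficiently small square $[0,\bar\epsilon]^2$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:radius}. The policy formula in \cite[Theorem 1]{FI} is stated without a restriction on $\delta$, and part (ii) shows that it needs one. If the radii tend to zero with the sample size and the empirical variances stay bounded away from zero, part (i) eventually applies. The second regime therefore matters for short samples, or for radii chosen to cover a change in market conditions.

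\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We reduce the uncertainty set to regimes, construct a saddle point, and then describe the convex hull of the regimes. The first two steps hold for all $d$, $L$ and $\Gamma$.

Let $K$ be the convex hull of the regimes. For $k\ge2$, let $K_k\subset K$ be the convex hull of those regimes in which each $(u_i,s_i)$ is a vertex $(\cos(l\pi/k),\sin(l\pi/k))$ of the regular $2k$-gon. These sets are compact. They have nonempty interior, because the functions $1,u_i,s_i,u_iu_j$ $(i<j)$ are nonzero and orthogonal when the vertices are drawn independently and uniformly.

Write $J(\pol,m)=\int\pol\,(\Phi(\cdot,m)-\gamma\log\pol)\,d\nu$. Whenever $\Psi(m)<\infty$,
\begin{equation}\label{eq:gibbs}
J(\pol,m)=\Psi(m)-\gamma\,\mathrm{KL}(\pol\,\|\,\pol_m)\in[-\infty,\infty).
\end{equation}
The same identity shows that the integrals in \eqref{eq:problem} are well defined.

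\subsection{Step 1: Range of the Moments}

\begin{proposition}\label{prop:moments}
The function $\Psi$ is finite on $K$, and $J(\pol)=\inf_{m\in K}J(\pol,m)$ for every policy $\pol$.
\end{proposition}

\begin{proof}
The coupling \eqref{eq:regime} has squared cost $r_i^2u_i^2+r_i^2s_i^2=r_i^2$, so each regime belongs to $\U$. Under this law,
\[
\E Y_i=r_iu_i,\qquad \E Y_i^2=\sigma_i^2+r_i^2+2\sigma_ir_is_i,\qquad \E Y_iY_j=r_ir_ju_iu_j\quad(i\ne j).
\]
Hence $\E G=\Phi(\eps,m)$. By Assumption 3 and convexity, $\Psi$ is finite on $K$.

Conversely, let $\QQ\in\U$, and choose couplings $Y_i=\widehat Y_i+D_i$ with $\E D_i^2\le r_i^2$. Set $u_i=\E D_i/r_i$ and $s_i=\sqrt{1-u_i^2}$. Then $\operatorname{Var}D_i\le r_i^2s_i^2$. Since $\E\widehat Y_i=0$,
\[
\E Y_i^2=\sigma_i^2+2\operatorname{Cov}(\widehat Y_i,D_i)+\E D_i^2\le\sigma_i^2+2\sigma_ir_is_i+r_i^2 .
\]
By independence and $H_{ii}>0$, the regime $m$ determined by $(u,s)$ satisfies $\Phi(\eps,m)\le\E^{\QQ}G$ for every $\eps$. So $J(\pol)$ is the infimum of $J(\pol,m)$ over regimes. Passing to convex combinations does not change this infimum, as $\Phi$ is affine in $m$.
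\end{proof}

\subsection{Step 2: A Saddle Point}

Call $\pol$ \emph{regular} if all $b_i$, all $H_{ij}$, and $c-\gamma\log\pol$ are integrable with respect to $\pol\,d\nu$. For a regular policy,
\begin{equation}\label{eq:ell}
J(\pol,m)=J_0(\pol)-\ell_{\pol}(m),\qquad \ell_{\pol}(m)=p^\top u+q^\top s+\tr\big(B(I+z)\big),
\end{equation}
where
\[
p_i=-r_i\int b_i\pol\,d\nu,\qquad q_i=2\sigma_ir_i\int H_{ii}\pol\,d\nu,\qquad B_{ij}=r_ir_j\int H_{ij}\pol\,d\nu .
\]
Note that $q_i>0$ and $B\succeq0$.

\begin{proposition}\label{prop:saddle}
Let $K'$ be a compact convex set of moment vectors with nonempty interior, on which $\Psi$ is finite. Then $\Psi$ attains its minimum on $K'$. For any minimizer $m^*$, the policy $\pol^*=\pol_{m^*}$ has the following properties.
\begin{enumerate}
\item[(a)] It is the unique maximizer of $\inf_{m\in K'}J(\pol,m)$, and the maximum is $\Psi(m^*)$.
\item[(b)] It is regular, and $m^*$ maximizes $\ell_{\pol^*}$ over $K'$.
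\end{enumerate}
\end{proposition}

\begin{proof}
By Fatou's lemma $\Psi$ is lower semicontinuous, so a minimizer exists. Fix $m\in K'$ and put $D=(\Phi(\cdot,m)-\Phi(\cdot,m^*))/\gamma$. Comparing $m^*$ with $m^*+t(m-m^*)$ gives
\[
\int\frac{e^{tD}-1}{t}\,\pol^*\,d\nu\ge0\qquad(0<t\le1).
\]
The quotient is integrable at $t=1$ and decreases to $D$ as $t\downarrow0$. By monotone convergence, $D$ is integrable and $\int D\pol^*d\nu\ge0$. Therefore
\begin{equation}\label{eq:saddle}
J(\pol^*,m)\ge J(\pol^*,m^*)=\Psi(m^*)\qquad(m\in K').
\end{equation}
By \eqref{eq:gibbs}, every other policy has $J(\pol,m^*)<\Psi(m^*)$. This proves (a).

The differences $m-m^*$ span the space of moment vectors. Integrability of every $D$ thus implies that of every $b_i$ and $H_{ij}$. Since $\Phi(\cdot,m^*)-\gamma\log\pol^*$ is constant, $\pol^*$ is regular. Now (b) follows from \eqref{eq:ell} and \eqref{eq:saddle}.
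\end{proof}

\subsection{Step 3: The Convex Hull for Two Flows}

\begin{proposition}\label{prop:hull}
If $L=2$, then $K=\{m(X):X\succeq0,\ \tr X=1,\ X_{14}=X_{23}\}$.
\end{proposition}

\begin{proof}
For unit vectors $x,y\in\R^2$, let $v=x\otimes y=(x_1y_1,x_1y_2,x_2y_1,x_2y_2)$. The matrix $vv^\top$ is feasible, and $m(vv^\top)$ is the regime with
\[
(u_1,s_1)=(x_1^2-x_2^2,\,2x_1x_2),\qquad (u_2,s_2)=(y_1^2-y_2^2,\,2y_1y_2).
\]
Every regime arises in this way, which proves one inclusion.

For the other, write a feasible $X$ as $\sum_{l=1}^4v^{(l)}v^{(l)\top}$, and put $\chi(v)=v_1v_4-v_2v_3$. Then $\sum_l\chi(v^{(l)})=X_{14}-X_{23}=0$. If some term is nonzero, two of the vectors satisfy $\chi(v)>0>\chi(v')$. Choose $\theta$ with $\chi(v\cos\theta+v'\sin\theta)=0$, and replace $v,v'$ by $v\cos\theta+v'\sin\theta$ and $-v\sin\theta+v'\cos\theta$. This preserves $X$ and reduces the number of nonzero terms. After finitely many steps $\chi$ vanishes on all four vectors, so each is a multiple of some $x\otimes y$. As $\tr X=1$, the vector $m(X)$ is a convex combination of regimes.
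\end{proof}

\subsection{Step 4: The Number of Regimes}

\begin{proposition}\label{prop:two}
In the two-flow model, let $\pol$ be regular. At most two regimes maximize $\ell_{\pol}$. If there are two, their vectors $u$ are strictly ordered in both coordinates. If $r_1r_2\le\sigma_1\sigma_2$, there is only one.
\end{proposition}

\begin{proof}
Put $w=2B_{12}>0$. On regimes,
\[
\ell_{\pol}=\tr B+p_1u_1+q_1s_1+(p_2+wu_1)u_2+q_2s_2 .
\]
At a maximizer, $s_1=\sqrt{1-u_1^2}$, and $(u_2,s_2)$ is the unit vector in the direction of $(p_2+wu_1,q_2)$. Thus $u_2$ is a strictly increasing function of $u_1$, and $u_1$ maximizes
\[
\varphi(x)=p_1x+q_1\sqrt{1-x^2}+\sqrt{q_2^2+(p_2+wx)^2},\qquad x\in[-1,1].
\]
Since $\varphi'(x)\to\mp\infty$ as $x\to\pm1$, all maximizers are interior. We have
\[
\varphi''(x)=-\frac{q_1}{(1-x^2)^{3/2}}+\frac{w^2q_2^2}{\big(q_2^2+(p_2+wx)^2\big)^{3/2}} .
\]
This vanishes only if
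\[
q_1^{2/3}\big(q_2^2+(p_2+wx)^2\big)-(wq_2)^{4/3}(1-x^2)=0,
\]
a quadratic equation with positive leading coefficient. So $\varphi''$ has at most two zeros. By Rolle's theorem, three maximizers would give five zeros of $\varphi'$ and four of $\varphi''$. Hence there are at most two maximizers.

If $r_1r_2\le\sigma_1\sigma_2$, then $B\succeq0$ and $q_i=2\sigma_iB_{ii}/r_i$ give $w^2\le4B_{11}B_{22}\le q_1q_2$. Hence $\varphi''(x)\le q_1-q_1(1-x^2)^{-3/2}<0$ for $x\ne0$, and $\varphi$ is strictly concave.
\end{proof}

\subsection{Completion of the Proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (i) follows from Propositions~\ref{prop:moments}--\ref{prop:hull}, with $K'=K$. For (ii), write $m^*$ as a convex combination of distinct regimes with positive weights. Since $m^*$ maximizes the affine function $\ell_{\pol^*}$ over $K$, so does each of these regimes. Proposition~\ref{prop:two} gives their number and order, and the mean flows in a regime are determined by $\E\xi_1=\alpha_1+r_1u_1$ and $\E\xi_2=\alpha_2-r_2u_2$. The expected gain under the mixture is $\Phi(\cdot,m^*)$, so the mixture is least favorable by \eqref{eq:gibbs} and $J(\pol^*)=\Psi(m^*)$.
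\end{proof}

\section{Proof of Theorem \ref{thm:many}}\label{app:many}

\begin{proof}
(i) All $H_{ij}$ are nonnegative, so $\Psi$ is nonincreasing in each $s_i$ and $z_{ij}$. The coordinates $u,s$ of $m(\mu)$ are affine in $\mu$, and the coordinates $z_{ij}$ are concave. Since $\Psi$ is convex, so is $\Psi(m(\mu))$.

If $U_i$ and $U_j$ have laws $\mu_i$ and $\mu_j$, then
\begin{equation}\label{eq:frechet}
\E(1+U_i)(1+U_j)=\iint\mathbb P(U_i>x,\,U_j>y)\,dx\,dy\le\iint\min\{\mu_i((x,1]),\mu_j((y,1])\}\,dx\,dy,
\end{equation}
with integrals over $[-1,1]^2$. Equality holds for all pairs at once if $U_i=F_i^{-1}(T)$, where $F_i^{-1}$ is the quantile function of $\mu_i$ and $T$ is one uniform variable on $(0,1)$. Thus $m(\mu)$ is the mean of the random regime with coordinates $(U_i,\sqrt{1-U_i^2})$, and the possible values of $U$ are totally ordered. The mean of a bounded random vector lies in the convex hull of its values. So $m(\mu)\in K$, and it is a finite mixture of ordered regimes.

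Conversely, any $m\in K$ is the mean of a random regime. Let $\mu_i$ be the law of its coordinate $u_i$. Then $m(\mu)$ has the same $u$ as $m$, and its $s$ and $z$ are entrywise at least as large, the latter by \eqref{eq:frechet}. Hence $\Psi(m(\mu))\le\Psi(m)$. It follows that $\min_\mu\Psi(m(\mu))=\min_K\Psi$, and Propositions~\ref{prop:moments} and~\ref{prop:saddle} give (i).

(ii) The same argument shows that $m(\mu^k)$ minimizes $\Psi$ over $K_k$. In particular $V\le V_k$. By Proposition~\ref{prop:saddle}, $\pol^k$ is regular. Write $\ell=\ell_{\pol^k}$, $P=\max_K\ell$ and $P_k=\max_{K_k}\ell$. Then
\[
J(\pol^k)=J_0(\pol^k)-P,\qquad V_k=J_0(\pol^k)-P_k .
\]
Choose a regime $(u,s,z)$ attaining $P$. The set of regimes is invariant under $u\mapsto-u$ and under $s_i\mapsto-s_i$, so $p^\top u\ge0$ and $s\ge0$.

The regular $2k$-gon contains the disc of radius $\rho=\cos(\pi/2k)$. We can therefore draw independent random vertices with means $\rho\,(u_i,s_i)$, for $i=1,\dots,L$. Taking the expectation of $\ell$ at the resulting regime gives
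\[
P_k\ge\rho\,(p^\top u+q^\top s)+\tr B+\rho^2\sum_{i\ne j}B_{ij}u_iu_j\ge\rho^2P .
\]
Finally, $P_k=J_0(\pol^k)-V_k\le V_0-V$, so
\[
V_k-J(\pol^k)=P-P_k\le(\rho^{-2}-1)P_k\le\tan^2(\pi/2k)\,(V_0-V).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:general}}\label{app:general}

Put $\lambda=\sqrt{2/\pi}$. The next proposition lets us prescribe the mean of a Gaussian rounding, which is needed for the linear term of $\ell_{\pol}$.

\begin{proposition}\label{prop:gauss}
Let $\zeta$ be a standard Gaussian variable. For any $(x_0,y_0)\in\R^2$ there is a measurable function $\phi$ such that $|\phi|\le\sqrt{x_0^2+y_0^2}$, $\E\phi(\zeta)=\lambda x_0$ and $\E\zeta\phi(\zeta)=\lambda y_0$.
\end{proposition}

\begin{proof}
The set $\{(\E\phi(\zeta),\E\zeta\phi(\zeta)):|\phi|\le1\}$ is convex, and it is compact by weak-$*$ compactness. By scaling, it suffices to show that it contains the disc of radius $\lambda$. Its support function at $(x,y)$ is $\E|x+y\zeta|=\psi(x^2)$, where $\psi(t)=\E|\sqrt t+y\zeta|$. The derivative $\psi'(t)=\mathbb P(|y\zeta|\le\sqrt t)/(2\sqrt t)$ is decreasing, so $\psi$ is concave. With an independent copy $\zeta'$ of $\zeta$, Jensen's inequality gives
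\[
\psi(x^2)\ge\E\psi\big(x^2(\zeta')^2\big)=\E|x\zeta'+y\zeta|=\lambda\sqrt{x^2+y^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
(i) Every regime satisfies $I+z=uu^\top+\diag(s)^2$, so $K\subset K_{\sdp}$. Propositions~\ref{prop:moments} and~\ref{prop:saddle} then give $V_{\sdp}\le J(\pol_{\tilde m})\le V$. We claim that, for every regular policy,
\begin{equation}\label{eq:round}
\max_K\ell_{\pol}\ge\lambda^2\max_{K_{\sdp}}\ell_{\pol}.
\end{equation}
Let $m=(u,s,z)$ attain the maximum on the right. By the same symmetries as before, $p^\top u\ge0$ and $s\ge0$. Put $\Sigma=I+z-uu^\top-\diag(s)^2\succeq0$ and $\tau_i=\sqrt{\Sigma_{ii}}$, so that $u_i^2+\tau_i^2=1-s_i^2$. Choose a centered Gaussian vector $\zeta$ with unit variances such that $(\tau_i\zeta_i)_i$ has covariance $\Sigma$. Proposition~\ref{prop:gauss} provides variables $U_i=\phi_i(\zeta_i)$ with
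\[
U_i^2\le1-s_i^2,\qquad U_i=\lambda u_i+\lambda\tau_i\zeta_i+R_i,\qquad \E R_i=\E R_i\zeta_i=0 .
\]
Now $R_i$ is a function of $\zeta_i$, and $\E[\zeta_j\mid\zeta_i]$ is a multiple of $\zeta_i$. Hence $\E R_i\zeta_j=0$ for all $j$, and so $\E UU^\top\succeq\lambda^2(uu^\top+\Sigma)$.

Let $m'=(U,s',z')$ be the random regime with $s_i'=\sqrt{1-U_i^2}\ge s_i$. Then
\[
\E(I+z')=\E\big[UU^\top+\diag(s')^2\big]\succeq\lambda^2(uu^\top+\Sigma)+\diag(s)^2\succeq\lambda^2(I+z).
\]
Since $B\succeq0$, we obtain
\[
\E\,\ell_{\pol}(m')\ge\lambda\,p^\top u+q^\top s+\lambda^2\tr\big(B(I+z)\big)\ge\lambda^2\ell_{\pol}(m),
\]
which proves \eqref{eq:round}.

Apply this to the optimal policy $\pol^*$, for which $\max_K\ell_{\pol^*}=J_0(\pol^*)-V$. By Proposition~\ref{prop:saddle}(a) for $K_{\sdp}$,
\[
V_{\sdp}\ge J_0(\pol^*)-\frac\pi2\big(J_0(\pol^*)-V\big)\ge V_0-\frac\pi2\,(V_0-V).
\]
The last inequality uses $J_0(\pol^*)\le V_0$.

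(ii) We use the hardness of the real little Grothendieck problem \cite[Theorem 1.3]{BRS}. In its quadratic form, it states that for $\Gamma\succeq0$ it is NP-hard to approximate $\mathrm{OPT}=\max_{x\in\{\pm1\}^d}x^\top\Gamma x$ within any constant factor smaller than $\pi/2$. After deleting zero rows and columns, we may assume that $\Gamma$ has positive diagonal.

Take one buy flow for each asset, and let $\nu$ be the unit mass at $\eps=0$. Set $S=Q=0$, $f_i=0$ and $h_i=r_i=\eta=\gamma=1$. Give each flow the two samples $\pm\sigma$. There is only one policy, and \eqref{eq:ell} gives
\[
V_0-V=\max_{u\in[-1,1]^d}\Big\{\tr\Gamma+\sum_{i\ne j}\Gamma_{ij}u_iu_j+2\sigma\sum_i\Gamma_{ii}\sqrt{1-u_i^2}\Big\}.
\]
The sum of the first two terms is affine in each $u_i$, so its maximum is $\mathrm{OPT}$. Taking $u=0$ shows that $\mathrm{OPT}\ge\tr\Gamma$. Therefore $\mathrm{OPT}\le V_0-V\le(1+2\sigma)\,\mathrm{OPT}$. A sufficiently small rational constant $\sigma>0$ completes the reduction.
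\end{proof}

\section{Proof of Theorem \ref{thm:radius}}\label{app:radius}

\begin{proof}
(i) By Proposition~\ref{prop:two}, only one regime maximizes $\ell_{\pol^*}$, and it has $s\ge0$. So $m^*$ equals this regime. Any minimizer of $\Psi$ among regimes with $s\ge0$ therefore minimizes $\Psi$ over $K$. By Proposition~\ref{prop:saddle}, its Gibbs policy is optimal.

(ii) Take $f_i=\kappa-\alpha_ih_i$ for a constant $\kappa$, with $\kappa<0$ in the case of the quadrant. Write $Q=S/(2\eta)+t$, where $t\in[-1,1]$. Then
\[
c=\kappa(\epsilon_1+\epsilon_2)-\eta Q^2,\qquad b_i=(\omega_i\epsilon_i-2\eta t)e^{-\epsilon_i},\qquad H_{ij}=\eta e^{-\epsilon_i-\epsilon_j}.
\]
As $b$ and $H$ are bounded, Assumption 3 holds and $\Psi$ is jointly continuous in $(t,m)$.

The six functions $1,b_1,b_2,H_{11},H_{22},H_{12}$ are linearly independent on every nonempty open set. This has two consequences. First, $m\mapsto\pol_m$ is injective. The minimizer $m^*(t)$ of $\Psi$ over $K$ is therefore unique, and by compactness it is continuous in $t$. Second, if $\pol_m$ is the Gibbs policy of a product law, comparing coefficients gives $r_iu_i=\E Y_i$ and $r_1r_2z_{12}=\E Y_1\,\E Y_2$, so that $z_{12}=u_1u_2$. By continuity, it is thus enough to find one $t_0\in(-1,1)$ at which $m^*(t_0)$ has $z_{12}>u_1u_2$.

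Define two linear functions on $K$, and a constant, by
\[
g(m)=\sigma_1r_1s_1+\sigma_2r_2s_2+r_1r_2z_{12},\qquad A(m)=r_1u_1+r_2u_2,\qquad g_0=\sigma_1r_1+\sigma_2r_2 .
\]
On regimes with $s\ge0$, regard $g$ as a function of $u$. At $u=0$ it has value $g_0$, zero gradient, and Hessian determinant $r_1r_2(\sigma_1\sigma_2-r_1r_2)<0$. Hence $g^*:=\max_Kg>g_0$. A regime attaining $g^*$ must have $u_1u_2>0$, so its value $A^*$ of $|A|$ is positive. Using this regime and its image under $u\mapsto-u$, we find
\[
\max_K\,(g+tA)\ge g^*+|t|A^* .
\]
Fix $0<\theta<\min\{A^*,\,g^*-g_0\}$.

For $m\in K$, the density $\pol_m$ is proportional to $e^{\kappa(\epsilon_1+\epsilon_2)/\gamma}$ times a factor lying between two positive constants. These constants do not depend on $m$, $t$, $\kappa$ or $\bar\epsilon$. On the quadrant, let $\kappa\to-\infty$. On the square, fix $\kappa>\max_i|\alpha_i|$, so that $f_i>0$, and let $\bar\epsilon\to0$. In both cases the policies $\pol_m$ concentrate at the origin, uniformly in $m$ and $t$. By \eqref{eq:ell}, the functions $\ell_{\pol_m}$ converge on $K$ to
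\[
\eta(r_1^2+r_2^2)+2\eta\,(g+tA),
\]
uniformly in their argument and in $m$ and $t$. By Proposition~\ref{prop:saddle}(b), we can therefore fix $\kappa$ or $\bar\epsilon$ so that
\begin{equation}\label{eq:near}
g(m^*(t))+tA(m^*(t))\ge g^*+|t|A^*-\theta\qquad\text{for all }t\in[-1,1].
\end{equation}

At $t=\pm1$, this gives $A(m^*(-1))<0<A(m^*(1))$. So $A(m^*(t_0))=0$ for some $t_0\in(-1,1)$, and there $u_1u_2\le0$. At the same point, \eqref{eq:near} gives $g(m^*(t_0))>g_0$. Since $s_1,s_2\le1$, this forces $z_{12}>0\ge u_1u_2$, as required. Strict suboptimality of the single-regime policies follows from the uniqueness in Theorem~\ref{thm:main}.
\end{proof}

\end{document}
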